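\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Leb}{Leb}
\title{Saturation and rigidity of iterative forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When a learned model of a chaotic system is iterated, its error is observed to level off at $\sqrt2$ standard deviations, as if model and system were independent. Both are deterministic and start from the same state, so this does not follow from mixing. We prove this law, and describe its exceptions, for an open class of hyperbolic attractors with any number $r\geq2$ of unstable directions. A forecast can remain correlated with the truth only if the two attractors admit a finite-to-finite correspondence of orbits that is smooth along unstable manifolds. For an accurate model, an error in a single unstable periodic multiplier forces asymptotic independence, for every smooth transverse initialization. No difference between Lyapunov exponents or entropies is required. The proof shows that one measurable Oseledets field determines the unstable dynamics up to finite ambiguity.
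\end{abstract}

\section{Introduction}\label{sec:intro}

A dynamical system can be forecast by learning its $n$-step map directly, or by learning one step and iterating. Berry and Das \cite{BD,BD2} compared these methods in a framework that covers both delay coordinates and reservoir computers. For mixing systems they proved that the direct error tends to one standard deviation of the signal. They also observed that the iterative error levels off near $\sqrt2$ standard deviations, and proposed that this behavior is universal. Their theorem on the iterative error is an exponentially growing upper bound, which does not address the plateau.

The value $\sqrt2$ is what two independent copies of the signal would give. But the pair formed by the truth and its forecast starts on a graph, which has measure zero in the product of the two attractors. Mixing of the product says nothing about such a pair, and the law fails for some mixing systems (Section~\ref{sec:discuss}). The question is therefore which imperfect models can retain skill forever. We show, for the systems described next, that such a model must reproduce the unstable dynamics exactly, up to finite ambiguity.

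\paragraph{The framework} The truth is a map $f$ with an invariant measure $\mu$ on $\Omega$, observed through a continuous $\phi:\Omega\to\real^d$. A model consists of a map $\hat f$, an initialization $h$ from $\Omega$ to its phase space, and a continuous output $\hat\phi$. Its error is
\[ \mathrm{error}_{\mathrm{iter}}(n):=\|\phi\circ f^n-\hat\phi\circ\hat f^n\circ h\|_{L^2(\mu)} . \]
In \cite{BD}, $\hat f(u,y)=(\hat w(y),g(u,y))$ is the reconstructed system with learned feedback $\hat w$, the initialization $h=(\phi,\Phi)$ is the embedding, and $\hat\phi(u,y)=u$. Objects belonging to the model carry a hat. The first two assumptions are imposed on both $f$ and $\hat f$, with the same $\theta$.

\begin{Assumption}\label{A:hyp}
The map $f$ is a $C^\infty$ diffeomorphism from an open subset of a Riemannian manifold onto its image. The set $\Omega$ is a topologically mixing hyperbolic attractor with SRB measure $\mu$, and $r:=\dim E^u\geq2$. Let $a_n(x)$ and $b_n(x)$ be the smallest and largest singular values of $Df^n|E^u_x$. For some $n\geq1$ and $\theta\in(0,1)$,
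\begin{equation}\label{eqn:bunch}
b_n<a_n^{1+\theta},\qquad \|Df^n|E^s\|\,b_n^{1+\theta}<a_n\qquad\text{on }\Omega .
\end{equation}
\end{Assumption}

The bunching condition \eqref{eqn:bunch} says that the unstable rates are not too far apart.

\paragraph{Affine charts} By the first inequality in \eqref{eqn:bunch}, there are diffeomorphisms $\Gamma_x:E^u_x\to W^u(x)$ such that
\[ \Gamma_x(0)=x,\qquad D\Gamma_x(0)=\id,\qquad f\circ\Gamma_x=\Gamma_{fx}\circ Df_x , \]
and $\Gamma_y^{-1}\circ\Gamma_x$ is affine for $y\in W^u(x)$. They depend continuously on $x$ in $C^2_{\rm loc}$ \cite{Sa,KS}. A \emph{chart} is a map $\Gamma=\Gamma_x\circ e$, where $e:\real^r\to E^u_x$ is a linear isomorphism. If $\Gamma$ is a chart, so is $f^k\Gamma A$, for every $k\in\mathbb Z$ and invertible affine $A$. Juxtaposition denotes composition.

Translation in a chart defines a linear map $P^u_{xy}:E^u_x\to E^u_y$ for $y\in W^u(x)$. By the second inequality in \eqref{eqn:bunch}, stable holonomies are $C^{1+\theta}$. Their derivatives define $P^s_{xy}:E^u_x\to E^u_y$ for $y\in W^s(x)\cap\Omega$.

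\begin{Assumption}\label{A:irr}
No continuous subbundle of $E^u$, other than $0$ and $E^u$, is invariant under $Df$, $P^u$ and $P^s$. The top Lyapunov exponent of $\mu$ is simple: $\lambda_1>\lambda_2$.
\end{Assumption}

This excludes uncoupled products and linear maps. The two assumptions define an open set of systems, which is nonempty for every $r\geq2$.

\begin{Assumption}\label{A:init}
The map $h$ is continuous from $\Omega$ to the basin of $\hat\Omega$ and is $C^2$ along each unstable manifold. Its derivative maps $E^u$ isomorphically onto a complement of $\hat E^s$.
\end{Assumption}

\paragraph{Saturation} We say that the forecast \emph{saturates} if $(f^n,\hat f^nh)_*\mu\to\mu\times\hat\mu$ weakly. In that case
\begin{equation}\label{eqn:sqrt2}
\lim_{n\to\infty}\mathrm{error}_{\mathrm{iter}}(n)^2=\Var_\mu(\phi)+\Var_{\hat\mu}(\hat\phi)+|\mu(\phi)-\hat\mu(\hat\phi)|^2 .
\end{equation}
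For a model with the correct mean and variance, this is the $\sqrt2$ law.

\paragraph{Earlier work} In meteorology the factor $\sqrt2$ is derived from an assumption of independence \cite{Le}. In physics the correlation between two nearby deterministic systems is called classical fidelity. Its decay has been studied numerically \cite{BCV}, and rigorously when the perturbation is random \cite{LMV}. The closest deterministic theorem we know is due to Bergelson and Son \cite[Thm 1.18]{BS}. They prove joint mixing of piecewise monotone interval maps with \emph{distinct} entropies. In higher dimensions distinct entropies do not suffice, as products show. Moreover, a good model may well have the correct exponents.

The alternative between independence and a finite correspondence is patterned on Ratner's theorem for horocycle flows \cite{Ra}. For related rigidity in conformal settings see \cite{Ho,BH}. Smooth rigidity theorems such as \cite{GRH} start from a conjugacy that matches periodic data, whereas here such matching is a conclusion. We borrow magnification at a density point of a measurable field from Sullivan \cite{Su}, and the use of discreteness of local symmetries from Levin \cite{Lev}. Lemma~\ref{lem:rough} is a form of the properness of stationary measures in \cite{BV,AV}. The main new difficulty is that our magnifications are not conformal. It is resolved in Lemma~\ref{lem:compact}.

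\paragraph{Outline} Section~\ref{sec:forecast} states the results, and Section~\ref{sec:discuss} gives examples and limitations. Sections~\ref{sec:review} and~\ref{sec:fields} develop the tools. Sections~\ref{sec:proof1}, \ref{sec:proof2} and~\ref{sec:proof3} prove the three theorems.

\section{Forecasts at long lead times}\label{sec:forecast}

\paragraph{The slow field} For $x\in\Omega$ let
\[ F(x):=\Big\{v\in E^u_x:\ \limsup_{n\to\infty}\tfrac1n\log|Df^nv|<\lambda_1\Big\}. \]
For $\mu$-a.e.\ $x$ this is a hyperplane of $E^u_x$. In a chart it becomes a measurable field of hyperplanes on $\real^r$, the \emph{slow field}
\[ F_\Gamma(t):=D\Gamma(t)^{-1}F(\Gamma t). \]
The model has its own slow directions. The \emph{matching set} is the set on which they are correct:
\[ \mathcal M:=\Big\{\omega\in\Omega:\ F(\omega)=\big\{v\in E^u_\omega:\limsup_{n\to\infty}\tfrac1n\log|D(\hat f^nh)v|<\hat\lambda_1\big\}\Big\}. \]

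\begin{theorem}[Loss of skill]\label{thm:loss}
Let Assumptions~\ref{A:hyp}--\ref{A:init} hold. For every Borel set $S\subset\Omega\setminus\mathcal M$,
\[ (f^n,\hat f^nh)_*(\mu|_S)\longrightarrow\mu(S)\,\mu\times\hat\mu\qquad\text{weakly, as }n\to\infty . \]
If $\lambda_1\neq\hat\lambda_1$, this holds for every Borel set $S\subset\Omega$.
\end{theorem}

Theorem~\ref{thm:loss} is proved in Section~\ref{sec:proof1}. It reduces the problem to understanding when $\mathcal M$ has positive measure.

\paragraph{Partners} Call charts $\Gamma$ of $f$ and $\hat\Gamma$ of $\hat f$ \emph{partners} if $F_\Gamma=\hat F_{\hat\Gamma}$ almost everywhere on $\real^r$. The relation is preserved by applying $f$ to $\Gamma$, by applying $\hat f$ to $\hat\Gamma$, and by a common affine reparametrization. It thus pairs the orbit of $\Gamma(t)$ with the orbit of $\hat\Gamma(t)$, in a way that is affine along entire unstable manifolds.

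\begin{theorem}[Rigidity of persistent skill]\label{thm:rigid}
Let Assumptions~\ref{A:hyp}--\ref{A:init} hold. Suppose that $\mu(\mathcal M)>0$, as is the case whenever the forecast does not saturate. Then there is an integer $N$ with the following properties.
\begin{enumerate}[(i)]
\item Every chart of either system has at least one partner, and at most $N$ partners up to iteration.
\item If $f^np=p$ with $p\in\Omega$ and $n\geq1$, there are $1\leq j\leq N$, $k\geq1$ and $\hat p=\hat f^k\hat p\in\hat\Omega$ such that $Df^{nj}|E^u_p$ and $D\hat f^k|\hat E^u_{\hat p}$ are linearly conjugate. The same holds with the two systems exchanged.
\item For $\mu$-a.e.\ $\omega\in\mathcal M$ there are partners $\Gamma,\hat\Gamma$ with $\omega\in W^s(\Gamma(0))$ and $h(\omega)\in W^s(\hat\Gamma(0))$. For a given $\omega$, this confines $h(\omega)$ to countably many stable manifolds, which do not depend on $h$.
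\end{enumerate}
\end{theorem}

Theorem~\ref{thm:rigid} is proved in Section~\ref{sec:proof2}. Together, the two theorems split the initial states into two sets. On one, the truth and the forecast converge to a pair of partner orbits. On the other, they become independent. Neither theorem requires the model to be close to the truth.

\paragraph{Accurate models} Now let $\hat f$ be a perturbation of $f$. In the setting of \cite{BD}, the role of $f$ is played by the exact reconstruction. The inclusion $h(\omega)=\omega$ satisfies Assumption~\ref{A:init}. Structural stability gives a homeomorphism $H:\Omega\to\hat\Omega$ near the identity with $Hf=\hat fH$.

\begin{theorem}[The $\sqrt2$ law for accurate models]\label{thm:local}
Let $f$ satisfy Assumptions~\ref{A:hyp} and~\ref{A:irr}. Every $C^\infty$ map $\hat f$ in some $C^3$ neighborhood of $f$ also satisfies them, and exactly one of the following holds.
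\begin{enumerate}[(i)]
\item The forecast saturates, and hence \eqref{eqn:sqrt2} holds, for every $h$ satisfying Assumption~\ref{A:init}.
\item $H\Gamma$ is a chart of $\hat f$ for every chart $\Gamma$ of $f$. In particular $H$ is smooth along unstable manifolds, and every periodic orbit has exactly the same unstable multipliers as its continuation.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:local} is proved in Section~\ref{sec:proof3}. In case (ii) the initialization $h=H$ has the constant error $\|\phi-\hat\phi\circ H\|_{L^2(\mu)}$, so the exception is real.

\begin{remark}[One multiplier suffices]
If one unstable multiplier of one periodic orbit is wrong, by any amount, the forecast saturates. This condition is open and dense among nearby models. It concerns the individual model, so no randomness in the data or the training is needed.
\end{remark}

\begin{remark}[Ensembles]
The proofs compare two charts through a local diffeomorphism, so they also apply to two models of the same truth. Suppose that $m$ models satisfy the assumptions, and that no two of the $m+1$ systems have partners. Then all cross-covariances tend to zero. If each model has the correct mean and variance, the error of the ensemble mean tends to $\sqrt{1+1/m}$ standard deviations. This interpolates between the iterative and direct plateaus. For such ensembles at short lead times see \cite{EM}.
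\end{remark}

\section{Examples and discussions}\label{sec:discuss}

\paragraph{Systems satisfying the assumptions} Let Assumption~\ref{A:hyp} hold. Let $p$ be a fixed point whose unstable eigenvalues have distinct moduli, and let $z$ be homoclinic to $p$. Suppose that all minors of $P^s_{zp}P^u_{pz}$ in the eigenbasis are nonzero. Then the unstable exponents are simple, by the pinching and twisting criterion \cite{BV,AV}. The fiber at $p$ of an invariant subbundle is a sum of eigenspaces preserved by this matrix, so it is $0$ or $E^u_p$. Thus Assumption~\ref{A:irr} holds.

The matrix $P^s_{zp}P^u_{pz}$ depends only on the derivatives of $f$ at $p$ and along the orbit of $z$. A perturbation supported near $z$ inserts any matrix close to the identity between its two factors. So the condition on minors can be met by an arbitrarily $C^\infty$-small perturbation. For example, start from a product of $r$ strongly contracting solenoids with degrees $k_1>\dots>k_r$ and $k_1<k_r^2$.

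\paragraph{Delay coordinates} Suppose such an $f$ acts in Euclidean space and is fully observed. Take $Q$ delays, $y_n=(u_{n-1},\dots,u_{n-Q})$, and the exact feedback
\[ w(y)=f^2(y^{(1)})-\sum_{j=2}^Q\binom Qj Q^{-j}\,Df^j(y^{(j-1)})\big(y^{(j-1)}-f(y^{(j)})\big). \]
To first order, the residuals $e_n=u_n-f(u_{n-1})$ obey $(1+\mathcal D/Q)^Qe=0$, where $(\mathcal De)_{n+1}=Df(u_n)e_n$. Their exponential rate is at most $\sup\|Df\|/Q$. The derivative of $w$ in $y^{(Q)}$ is invertible, so the reconstruction is a diffeomorphism near the embedded attractor. For large $Q$ it satisfies Assumptions~\ref{A:hyp} and~\ref{A:irr}. Theorem~\ref{thm:local} then applies to every smooth learned $\hat w$ that is $C^3$-close to $w$.

\paragraph{Why mixing is not enough} If $f=f_1\times f_2$ and $\hat f=f_1\times\hat f_2$, the first coordinate is forecast perfectly, whatever the multipliers of $\hat f_2$ are. If $f$ is a hyperbolic toral automorphism and $\hat f=f+c$ with $c$ rational, the error vanishes periodically in $n$. Both examples violate Assumption~\ref{A:irr}.

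\paragraph{Future work} We obtain no rate of convergence in \eqref{eqn:sqrt2}. Uniform hyperbolicity and bunching are used throughout, and the rigidity argument needs $r\geq2$. In particular, the Lorenz-63 experiments of \cite{BD} are not covered.

\section{Review of bunched attractors}\label{sec:review}

We write $B_R$ for the ball of radius $R$ about $0$ in $\real^r$. Convergence \emph{in measure} means in Lebesgue measure on every ball. The distance between two charts is the distance between their $1$-jets at $0$, and
\[ \size(\Gamma):=\max\big(\|D\Gamma(0)\|,\|D\Gamma(0)^{-1}\|\big). \]
Sets of charts of bounded size are relatively compact. A chart of size $1$ is a \emph{unit} chart. We use the following standard facts.

\begin{enumerate}[(F1)]
\item The measure $\mu$ is mixing and has support $\Omega$. Every unstable manifold is dense in $\Omega$, and the forward images of any open piece of one become dense \cite{Bo}.
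\item The stable foliation of the basin is $C^{1+\theta}$ \cite{HPS,AM}. The \emph{holonomy} from $\Gamma$ to $\Gamma'$ is the local diffeomorphism $\eta$ with $\Gamma(t)\in W^s(\Gamma'(\eta t))$. If the charts have bounded size and their distance tends to $0$, then on each ball $\eta$ is bounded in $C^{1+\theta}$ and tends to $\id$ in $C^1$.
\item In a chart, the unstable conditional measures of $\mu$ are multiples of Lebesgue measure. A \emph{box} is a small product neighborhood in $\Omega$. It has coordinates $(t,y)$, where $t$ labels local stable manifolds through a chart and $y$ labels unstable plaques. By (F2), $\mu$ is comparable there to a product $dt\,d\nu(y)$.
\item The charts, the holonomies and $\mu$ depend continuously on $f$ in the $C^3$ topology, with locally uniform bounds.
\end{enumerate}

By (F3), a set of full $\mu$-measure that is saturated by stable manifolds has full Lebesgue measure in \emph{every} chart. Spreading a density over a box and using mixing gives, for continuous $\psi$ and $\rho\in L^1$,
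\begin{equation}\label{eqn:marginal}
\int\rho(t)\,\psi(f^n\Gamma t)\,dt\longrightarrow\mu(\psi)\int\rho .
\end{equation}

\paragraph{Zooms} A \emph{zoom} of $\Gamma$ at $t$ of depth $n\geq0$ is an affine map $A_{n,t}(s)=t+\Lambda_ns$ for which $f^n\Gamma A_{n,t}$ is a unit chart. It is unique up to an orthogonal map, and $|\Lambda_n^{-1}v|=|D(f^n\Gamma)(t)v|$. The matrices $\Lambda_n^{-1}\Lambda_{n+1}$ and their inverses are uniformly bounded. For $\Gamma$ and $t$ in compact sets, \eqref{eqn:bunch} and submultiplicativity give
\begin{equation}\label{eqn:flat}
\|\Lambda_n^{-1}\|\,\|\Lambda_n\|^{1+\theta}\leq C\,b_n(\Gamma t)/a_n(\Gamma t)^{1+\theta}\longrightarrow0\quad\text{uniformly.}
\end{equation}

\begin{lemma}[Properties of zooms]\label{lem:zoom}
Fix a chart.
\begin{enumerate}[(i)]
\item Let $q$ be a $C^{1+\theta}$ diffeomorphism near $t$, with affine approximation $\bar q$ at $t$. Then $qA_{n,t}=\bar qA_{n,t}\sigma_n$, where $\sigma_n\to\id$ in $C^1_{\rm loc}$. The convergence is uniform for charts and points in compact sets and for $q^{\pm1}$ bounded in $C^{1+\theta}$. Likewise, the pullback by $A_{n,t}$ of a $C^\theta$ field of planes is asymptotically constant on every ball.
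\item For each $R$ there is $R'$, independent of the chart, with this property. Every family of ellipsoids $A_{n,t}(B_R)$ has a disjoint subfamily whose enlargements $A_{n,t}(B_{R'})$ cover its union.
\item If $S\subset\real^r$ is measurable, then $1_S\circ A_{n,t}\to1$ in measure for a.e.\ $t\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\sigma_n(0)=0$ and
\[ D\sigma_n(s)-I=\Lambda_n^{-1}Dq(t)^{-1}\big(Dq(t+\Lambda_ns)-Dq(t)\big)\Lambda_n , \]
which tends to zero by \eqref{eqn:flat}. A plane field has the local form $J(s)\Pi$, with $J$ a $C^\theta$ matrix function and $J(t)=I$. The same estimate applies to $J$.

(ii) Suppose that $A_{n',t'}(B_R)$ meets $A_{n,t}(B_R)$ and $n'\geq n$. Backward iterates contract unstable manifolds, so the images of both sets under $f^n\Gamma$ have bounded intrinsic diameter. By compactness of the unit charts, both sets lie in $A_{n,t}(B_{R'})$. Now select a maximal disjoint subfamily in order of increasing depth.

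(iii) Part (ii) gives the weak $(1,1)$ maximal inequality for these ellipsoids, for each $R$. Their diameters tend to zero, so the usual proof of Lebesgue's density theorem applies.
\end{proof}

\section{Invariant fields and fast lines}\label{sec:fields}

An \emph{invariant field} is a Borel family of subspaces $V(x)\subset E^u_x$ invariant under $Df$ and $P^s$. The family $F$ is an example, since $P^s$ commutes with $Df$ and is close to the identity over short stable distances. By ergodicity $\dim V$ is a.e.\ constant, and it takes that value a.e.\ in every chart. Define $V_\Gamma$ in the same way as $F_\Gamma$. With a star denoting pullback,
\[ V_{f\Gamma}=V_\Gamma,\qquad V_{\Gamma A}=A^*V_\Gamma,\qquad V_\Gamma=\eta^*V_{\Gamma'} , \]
where $\eta$ is the holonomy from $\Gamma$ to $\Gamma'$. By Lusin's theorem, pullback is jointly continuous for $C^1$ convergence of diffeomorphisms and convergence in measure of fields. So (F2) gives
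\begin{equation}\label{eqn:cont}
\Gamma_j\to\Gamma\quad\Longrightarrow\quad V_{\Gamma_j}\to V_\Gamma\text{ in measure.}
\end{equation}

\begin{lemma}[Roughness]\label{lem:rough}
Let $V$ be an invariant field with $\dim V<r$ almost everywhere. If $v$ is a nonvanishing $C^\theta$ vector field on an open subset of $\real^r$, then $v(t)\notin V_\Gamma(t)$ for a.e.\ $t$, in every chart $\Gamma$.
\end{lemma}

\begin{proof}
Let $k<r$ be the largest dimension of a local $C^\theta$ plane field that is contained in some $V_\Gamma$ on a set of positive measure. Suppose that $k\geq1$. Zoom at a point given by Lemma~\ref{lem:zoom}(iii) and pass to a limit. By Lemma~\ref{lem:zoom}(i) and \eqref{eqn:cont}, we get a chart in which $V$ contains a constant $k$-plane a.e.\ on $\real^r$.

Consider all pairs $(x,\Pi)$, with $\Pi\subset E^u_x$ a $k$-plane, such that $V$ contains the constant plane $\Pi$ a.e.\ in the coordinates $\Gamma_x$. This set is nonempty, closed by \eqref{eqn:cont}, and invariant under $Df$ and $P^u$. By (F1) it projects onto $\Omega$. Maximality of $k$ makes $\Pi$ unique over each $x$, so it is a continuous subbundle.

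If $\eta$ is a holonomy from $\Gamma$ to $\Gamma'$, then $\eta^*\Pi_{\Gamma'}$ is a $C^\theta$ field contained a.e.\ in $V_\Gamma$. If it differed from $\Pi_\Gamma$ at some point, the two would produce a $C^\theta$ field of dimension $k+1$ nearby. Hence $\Pi$ is also $P^s$-invariant, contradicting Assumption~\ref{A:irr}.
\end{proof}

By compactness and \eqref{eqn:cont}, for all $R,\eps>0$ there is $c_\eps>0$ such that
\begin{equation}\label{eqn:proper}
\Leb\{t\in B_R:\ \sin\angle(v,F_\Gamma(t))<c_\eps\}\leq\eps\qquad\text{for all unit charts }\Gamma\text{ and all }v\neq0 .
\end{equation}

\begin{lemma}[Spanning]\label{lem:span}
Let $\mathcal S\subset\mathbb PE^u$ be nonempty, closed, and invariant under $Df^{\pm1}$ and $P^u$. There are charts $\Gamma^1,\dots,\Gamma^r$ based on one local stable manifold, and vectors $e_1,\dots,e_r$ with $[D\Gamma^i(0)e_i]\in\mathcal S$, such that the local flows
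\[ \Psi_i^\tau(t):=\eta_i^{-1}\big(\eta_i(t)+\tau e_i\big) \]
have linearly independent velocities at $0$. Here $\eta_i$ is the holonomy from $\Gamma^1$ to $\Gamma^i$.
\end{lemma}

\begin{proof}
Let $V(x)$ be the span of the lines $P^s_{yx}\ell$, where $(y,\ell)\in\mathcal S$ and $y\in W^s(x)$. This is an invariant field, and it contains a constant vector field in some chart. By Lemma~\ref{lem:rough}, $V(x)=E^u_x$ for a.e.\ $x$. Choose $r$ spanning lines, and iterate forward until their base points are close.
\end{proof}

For $\tau\in\real^r$ put $\Psi^\tau:=\Psi_r^{\tau_r}\cdots\Psi_1^{\tau_1}$. This map is jointly $C^{1+\theta}$. By the inverse function theorem, for all $t$ near $0$ the map $\tau\mapsto\Psi^\tau(t)$ is a diffeomorphism from a small cube onto a set containing a fixed ball about $0$.

\paragraph{Fast lines} Let $E_1(x)$ be the Oseledets line of $\lambda_1$. It is characterized by its backward contraction rate, so it is $P^u$-invariant. On almost every unstable manifold it is therefore tangent to a family of parallel affine lines, the \emph{fast lines}. For a continuous function $\varphi$ and a unit vector $u\in E^u_x$, set
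\[ \mathcal A_T(u):=\max_{\pm}\Big|\frac1T\int_0^T\varphi\big(\Gamma_x(\pm\tau u)\big)\,d\tau-\mu(\varphi)\Big| . \]
This is a continuous function on $\mathbb PE^u$.

\begin{proposition}[Ergodicity of fast lines]\label{prop:fast}
$\int\mathcal A_T(E_1(x))\,d\mu(x)\to0$ as $T\to\infty$.
\end{proposition}

\begin{proof}
We first show, by a Hopf argument, that a bounded measurable function $\psi$ that is constant along fast lines is a.e.\ constant. Each $\psi_n:=\psi\circ f^n$ is also constant along fast lines.

Let $\mathcal S$ be the support of the law of $(x,E_1(x))$. It is $P^u$-invariant by (F3). Take a box containing the base points given by Lemma~\ref{lem:span}. Approximating $\psi$ in $L^1(\mu)$ by continuous functions shows that
\[ \iiint|\psi_n(t,y)-\psi_n(t,y')|\,dt\,d\nu(y)\,d\nu(y')\longrightarrow0 . \]
Along a subsequence, $\psi_n(\cdot,y)-\psi_n(\cdot,y')\to0$ in $L^1$ for a.e.\ $(y,y')$. Linear independence is an open condition. So we may replace the charts of Lemma~\ref{lem:span} by charts of typical plaques $y_1,\dots,y_r$, with $e_i$ their fast directions.

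The function $\psi_n(\cdot,y_i)$ is invariant under $\Psi_i$. Hence $\zeta_n:=\psi_n(\cdot,y_1)$ satisfies $\zeta_n\circ\Psi^\tau-\zeta_n\to0$ in $L^1$ near $0$, uniformly in small $\tau$. Integrating over $\tau$ gives $\iint_{B\times B}|\zeta_n(s)-\zeta_n(t)|\,ds\,dt\to0$ for a small ball $B$. So $\psi_n$ is asymptotically constant on the part of the box over $B$. By mixing, its distribution there converges to the distribution of $\psi$. Thus $\psi$ is constant.

Now consider the unit-speed flow along fast lines, on the double cover of $\Omega$ formed by the unit vectors in $E_1$. By (F3) it is nonsingular, and its Radon--Nikodym weights convert arc length into the affine parameter. The lines have infinite affine length, so the flow is conservative. By the Hurewicz ergodic theorem \cite{Kr}, the forward and backward affine averages of $\varphi$ both converge a.e.\ to its conditional expectation on the invariant sets. The limit thus does not depend on the orientation, and it is constant along fast lines. So it equals $\mu(\varphi)$.
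\end{proof}

\section{Proof of Theorem~\ref{thm:loss}}\label{sec:proof1}

Let $\Gamma$ be a chart. By Assumption~\ref{A:init} and (F2), we can slide $h\Gamma$ locally along stable manifolds onto a chart $\hat\Gamma$. This gives a $C^{1+\theta}$ diffeomorphism $q$, defined on a small ball $O$, with
\begin{equation}\label{eqn:slide}
h(\Gamma t)\in W^s(\hat\Gamma qt),\qquad t\in O .
\end{equation}
In these coordinates $\mathcal M$ is the set $\{F_\Gamma=q^*\hat F_{\hat\Gamma}\}$. Disintegrate $\mu$ over unstable plaques. By dominated convergence, the theorem follows from the next statement.

\begin{proposition}\label{prop:decor}
Let $\rho\in L^1(O)$. If $\lambda_1=\hat\lambda_1$, assume that $\rho$ vanishes on $\{F_\Gamma=q^*\hat F_{\hat\Gamma}\}$. For continuous functions $\varphi,\psi$, put $\varphi_n:=\varphi f^n\Gamma$ and $\psi_n:=\psi\hat f^n\hat\Gamma q$. Then
\[ \int\rho\,\varphi_n\psi_n\longrightarrow\mu(\varphi)\,\hat\mu(\psi)\int\rho . \]
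\end{proposition}

\begin{proof}
The statement is symmetric in the two systems, so assume that $\lambda_1\geq\hat\lambda_1$. By \eqref{eqn:marginal} we may assume that $\mu(\varphi)=0$ and $|\varphi|,|\psi|\leq1$.

\emph{A direction in which the truth is more sensitive.} At a.e.\ $t$ with $\rho(t)\neq0$ there is a unit vector $v(t)\notin F_\Gamma(t)$ whose growth rate under the model is less than $\lambda_1$. If $\lambda_1>\hat\lambda_1$, any vector outside $F_\Gamma(t)$ will do. Otherwise choose it in $q^*\hat F_{\hat\Gamma}(t)$.

Let $\alpha(t)$ be a unit covector with kernel $F_\Gamma(t)$. By the theorems of Oseledets, Lusin and Egorov, it suffices to treat $\rho=1_S$ for compact sets $S$ of the following kind. On $S$ the functions $v$ and $\alpha$ are continuous. There are constants $\chi'<\chi$ such that, uniformly on $S$ for large $n$,
\begin{equation}\label{eqn:rates}
|D(\hat f^n\hat\Gamma q)v|\leq e^{\chi'n},\qquad\|D(f^n\Gamma)\|\geq e^{\chi n},\qquad\frac{D(f^n\Gamma)}{\|D(f^n\Gamma)\|}=u_n\otimes\alpha+o(1).
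\end{equation}
Here $u_n(t)$ is a unit vector depending continuously on $t\in S$.

If $x$ is a $\mu$-typical point on the local stable manifold of $\Gamma t$, then $u_n(t)$ is asymptotic to $E_1(f^nx)$. Integrating over boxes gives
\[ \limsup_n\int_S\mathcal A_T(u_n)\leq C\int\mathcal A_T(E_1)\,d\mu . \]
Fix $\eps>0$. By Proposition~\ref{prop:fast} we can fix $T$ so that the compact sets
\[ G_n:=\{s\in S:\mathcal A_T(u_n(s))\leq\eps\} \]
satisfy $\Leb(S\setminus G_n)\leq\eps$ for large $n$.

\emph{Ellipsoids on which the forecast is nearly constant.} For $t$ in a compact neighborhood $O'\subset O$ of $S$, define
\[ |z|_{n,t}:=|D(\hat f^n\hat\Gamma q)(t)z|,\qquad\mathcal E_n(t):=\{s:|s-t|_{n,t}\leq\delta\}. \]
Apply Lemma~\ref{lem:zoom}(i) to the model and to $q^{-1}$. In coordinates centered at $t$ and orthonormal for $|\cdot|_{n,t}$, the map $\hat f^n\hat\Gamma q$ is $C^1$-close to a unit chart. So we can fix $\delta$ with the following property for large $n$. Whenever $|s-t|_{n,t}\leq2\delta$, the norms at $s$ and $t$ agree within a factor $1+\eps$, and $|\psi_n(s)-\psi_n(t)|\leq\eps$.

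Let $K_n\zeta(t)$ denote the mean of a function $\zeta$ over $\mathcal E_n(t)$. The set $\{t:s\in\mathcal E_n(t)\}$ lies between two dilates of $\mathcal E_n(s)$ by factors $1\pm O(\eps)$. Hence the $K_n$ are uniformly bounded in $L^1$, and
\[ \int_{O'}K_n\zeta=\int\zeta+O(\eps)\|\zeta\|_1\qquad\text{for }\zeta\text{ supported in }S . \]
The ellipsoids shrink to points, so $K_n1_S\to1_S$ in $L^1(O')$. Taking $\zeta=1_S\varphi_n\psi_n$ gives
\begin{equation}\label{eqn:cells}
\Big|\int_S\varphi_n\psi_n\Big|\leq\int_S|K_n\varphi_n|+O(\eps)+o(1).
\end{equation}

\emph{Averaging the truth over an ellipsoid.} Fix $t\in S$, and let $s\in G_n\cap\mathcal E_n(t)$. By continuity $|\alpha(s)v(t)|$ is bounded below. By \eqref{eqn:rates}, the vector $D(f^n\Gamma)(s)v(t)$ has length $\ell\geq ce^{\chi n}$ and direction $\pm u_n(s)+o(1)$. Since $f^n\Gamma$ is a chart, the mean of $\varphi_n$ over the segment from $s$ to $s+(T/\ell)v(t)$ is at most $2\eps$ in absolute value.

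Travel along a chord of $\mathcal E_n(t)$ parallel to $v(t)$. At the first point of $G_n$ not yet covered, lay down this segment, half open, and repeat. The segments are disjoint and cover the points of $G_n$ on the chord. Only the last one can protrude, and its length is $O(e^{-\chi n})$. By \eqref{eqn:rates}, the central chord has length at least $2\delta e^{-\chi'n}$, which is much larger. Integrating over the chords gives
\[ |K_n\varphi_n(t)|\leq2\eps+K_n(1-1_{G_n})(t)+o(1). \]
So the right side of \eqref{eqn:cells} is $O(\eps)+o(1)$. Since $\eps$ is arbitrary, the proof is complete.
\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}\label{sec:proof2}

\subsection{The slow field controls the shape of a chart}

A zoom adapted to the truth could, a priori, be arbitrarily eccentric for the model at every time. The next lemma rules this out when the slow fields agree.

\begin{lemma}[Compactness]\label{lem:compact}
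Let $\Gamma_j$ be charts such that $F_{\Gamma_j}$ converges in measure to a hyperplane field $G$. Suppose that no fixed nonzero vector lies in $G$ a.e.\ on $B_1$. Then there are integers $k_j$ such that $f^{k_j}\Gamma_j$ has bounded size.
\end{lemma}

\begin{proof}
Replace $\Gamma_j$ by an iterate with $1\leq\|D\Gamma_j(0)\|\leq C$. Suppose that the smallest singular value $\delta_j$ of $D\Gamma_j(0)$ tends to zero along a subsequence. Let $v_j$ and $w_j$ be the least and most expanded unit vectors. For $t\in B_1$, the norms $|D\Gamma_j(t)\,\cdot\,|$ and $|D\Gamma_j(0)\,\cdot\,|$ are uniformly comparable.

At each $t\in B_1$, zoom to the first depth $n$ with $a_n(\Gamma_jt)\geq1/\delta_j$. Then $b_n(\Gamma_jt)\leq C\delta_j^{-1-\theta}$. The linear part $\Lambda$ of the zoom therefore satisfies
\[ \|\Lambda\|\leq C,\qquad|\Lambda^{-1}w_j|\geq c\,\delta_j^{-1},\qquad|\Lambda^{-1}v_j|\leq C\delta_j^{-\theta}. \]
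Let $\alpha(s)$ be a unit covector defining the slow field of the unit chart $f^n\Gamma_jA_{n,t}$. Then $\alpha(s)\Lambda^{-1}$ defines $F_{\Gamma_j}(A_{n,t}s)$. Take $R'$ from Lemma~\ref{lem:zoom}(ii) for $R=1$, and apply \eqref{eqn:proper} to the vector $\Lambda^{-1}w_j$. For $s\in B_{R'}$ outside a set of measure $\eps$,
\[ \sin\angle\big(v_j,F_{\Gamma_j}(A_{n,t}s)\big)\leq\frac{|\alpha(s)\Lambda^{-1}v_j|}{|\alpha(s)\Lambda^{-1}w_j|}\leq\frac{C\delta_j^{1-\theta}}{c_\eps}. \]

Select disjoint ellipsoids $A_{n,t}(B_1)$ whose enlargements cover $B_1$. They lie in a fixed ball, so the exceptional sets have total measure at most $C\eps$. Thus $\angle(v_j,F_{\Gamma_j})\to0$ in measure on $B_1$. Any limit of $v_j$ lies in $G$ a.e.\ on $B_1$, a contradiction.
\end{proof}

By Lemma~\ref{lem:rough}, every slow field of either system can serve as $G$.

\subsection{The slow field has no small symmetries}

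\begin{lemma}[Discreteness]\label{lem:discrete}
Let $\Gamma_j$ be charts of bounded size. Let $q_j:B_1\to\real^r$ be bounded in $C^{1+\theta}$ and tend to $\id$ in $C^1$. If $q_j^*F_{\Gamma_j}=F_{\Gamma_j}$ a.e.\ on $B_1$, then $q_j=\id$ on $B_{1/2}$ for large $j$.
\end{lemma}

\begin{proof}
Suppose that $q_j(t_j)\neq t_j$ with $t_j\in B_{1/2}$, for infinitely many $j$. For an affine map $T$, write $\|T-\id\|:=\max_{|t|\leq1}|Tt-t|$.

\emph{Affine symmetries.} Let $\bar q_j$ be the affine approximation of $q_j$ at $t_j$, and put $T_{j,n}:=A_{n,t_j}^{-1}\bar q_jA_{n,t_j}$. At $n=0$ the quantity $\|T_{j,n}-\id\|$ tends to zero with $j$. It changes by a bounded factor at each step. It tends to infinity with $n$, because $T_{j,n}(0)=\Lambda_n^{-1}(q_jt_j-t_j)$.

For any small $\delta'>0$, we can thus choose $n_j\to\infty$ for which this quantity lies in $[\delta',C\delta']$. Pass to a limit, using Lemma~\ref{lem:zoom}(i) and \eqref{eqn:cont}. We obtain a unit chart $\Gamma$ and an affine map $T$ such that $T^*F_\Gamma=F_\Gamma$ a.e.\ on $\real^r$, with $\delta:=\|T-\id\|$ positive and as small as we wish.

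\emph{Translation symmetries.} Choose $|t|\leq1$ with $|Tt-t|=\delta$. Zoom at $t$ to the first depth with $a_n(\Gamma t)\geq\delta^{-1/2}$. The map $T':=A_{n,t}^{-1}TA_{n,t}$ preserves the slow field of a unit chart. With $z:=T'(0)$,
\[ c\,\delta^{1/2}\leq|z|\leq C\delta^{(1-\theta)/2},\qquad\|DT'-I\|\leq C\delta^{1-\theta/2}=o(|z|). \]
Let $\delta\to0$ along a sequence for which these unit charts converge and $z/|z|\to e$. For each $\tau>0$, the $\lfloor\tau/|z|\rfloor$-th power of $T'$ converges to the translation by $\tau e$. So the limiting slow field is invariant under all translations along $e$.

\emph{Contradiction.} Let $\mathcal S\subset\mathbb PE^u$ be the set of directions along which the slow field is translation invariant. It is nonempty, closed by \eqref{eqn:cont}, and invariant under $Df^{\pm1}$ and $P^u$. The flows given by Lemma~\ref{lem:span} preserve $F_{\Gamma^1}$. Hence
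\[ F_{\Gamma^1}(\Psi^\tau t)=D\Psi^\tau(t)\,F_{\Gamma^1}(t)\qquad\text{for a.e. small }(\tau,t). \]
Fixing a typical $t$ shows that $F_{\Gamma^1}$ agrees a.e.\ on a ball with a $C^\theta$ field of hyperplanes. Since $r\geq2$, this contradicts Lemma~\ref{lem:rough}.
\end{proof}

\begin{lemma}[Finiteness]\label{lem:finite}
\begin{enumerate}[(i)]
\item For each $K$ there are $\eps_*>0$ and $\eps_k\to0$ with the following property. Let $\Gamma,\Gamma'$ have size at most $K$, distance at most $\eps_*$, and the same slow field. Then, for all $k\geq1$ and all invertible linear $\Lambda$,
\[ \dist(f^k\Gamma\Lambda,f^k\Gamma'\Lambda)\leq\eps_k\size(f^k\Gamma\Lambda). \]
\item There is $N$ such that at most $N$ charts, up to iteration, have a given slow field.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The holonomy from $\Gamma$ to $\Gamma'$ preserves their common slow field. By Lemma~\ref{lem:discrete} it is the identity near $0$, if $\eps_*$ is small. So the base points lie on one local stable manifold, and $D\Gamma'(0)=P^sD\Gamma(0)$. Both relations persist under $f^k$ and $\Lambda$, while the stable distance decays exponentially.

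(ii) By Lemma~\ref{lem:compact} and compactness of the unit charts, there is $K$ such that any chart sharing its slow field with a unit chart has an iterate of size at most $K$. Cover the charts of size at most $K$ by $N$ sets of diameter at most $\eps_*$.

Let $\Gamma^0,\dots,\Gamma^N$ have the same slow field. Choose linear maps $J_n$ such that $f^{-n}\Gamma^0J_n$ is a unit chart. There are integers $k_n^i$ with $\size(f^{-k_n^i}\Gamma^iJ_n)\leq K$, and necessarily $k_n^i\to\infty$. For some $i\neq i'$, the corresponding charts are within $\eps_*$ for infinitely many $n$. By (i), $f^{k_n^i-k_n^{i'}}\Gamma^{i'}\to\Gamma^i$ along these $n$. Only finitely many iterates of a chart lie in a given compact set. Hence $\Gamma^i$ is an iterate of $\Gamma^{i'}$.
\end{proof}

\subsection{Proof of Claims (i)--(iii)}

\paragraph{Claim (i)} Take $\Gamma,\hat\Gamma,q$ as in \eqref{eqn:slide}, such that $S:=\{F_\Gamma=q^*\hat F_{\hat\Gamma}\}$ has positive measure. Let $t\in S$ satisfy Lemma~\ref{lem:zoom}(iii). By (F3), $\mu$-a.e.\ $\omega\in\mathcal M$ has the form $\Gamma t$ for such data. Put
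\[ \Gamma_n:=f^n\Gamma A_{n,t},\qquad\hat\Gamma_n:=\hat f^{k_n}\hat\Gamma\bar qA_{n,t}, \]
where $k_n$ minimizes the size of $\hat\Gamma_n$. By Lemma~\ref{lem:zoom}(i),
\[ \sigma_n^*\hat F_{\hat\Gamma_n}=F_{\Gamma_n}\quad\text{on }A_{n,t}^{-1}S,\qquad\sigma_n\to\id . \]
So if $\Gamma_n\to\Gamma_\infty$ along a subsequence, then $\hat F_{\hat\Gamma_n}\to F_{\Gamma_\infty}$ in measure. By Lemma~\ref{lem:compact} the charts $\hat\Gamma_n$ have bounded size. By \eqref{eqn:cont}, every limit point of $(\Gamma_n,\hat\Gamma_n)$ is a pair of partners.

The set of charts of $f$ that have a partner is therefore nonempty. It is closed by Lemma~\ref{lem:compact}, and it is invariant under affine reparametrization. By (F1) it contains every chart. The same argument applies to $\hat f$. The bound $N$ comes from Lemma~\ref{lem:finite}(ii), applied to both systems.

\paragraph{Claim (ii)} Let $\Gamma$ be a chart with $\Gamma(0)=p$, so that $f^n\Gamma=\Gamma\Lambda$ with $\Lambda$ conjugate to $Df^n|E^u_p$. Then $\Lambda^*F_\Gamma=F_\Gamma$. If $\hat\Gamma$ is a partner of $\Gamma$, so are $\hat\Gamma\Lambda,\dots,\hat\Gamma\Lambda^N$. By (i), $\hat\Gamma\Lambda^j=\hat f^k\hat\Gamma$ for some $1\leq j\leq N$ and some $k$. Since $\Lambda$ is expanding, $k\geq1$. Take $\hat p=\hat\Gamma(0)$ and differentiate at $0$.

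\paragraph{Claim (iii)} Keep the notation of Claim (i). There are partners $(\Gamma_n',\hat\Gamma_n')$ whose distance from $(\Gamma_n,\hat\Gamma_n)$ tends to zero. Let $\eta_n,\hat\eta_n$ be the holonomies to the primed charts. Then $\xi_n:=\hat\eta_n^{-1}\eta_n$ tends to $\id$, and $\xi_n^*\hat F_{\hat\Gamma_n}=F_{\Gamma_n}$ a.e.\ on any fixed ball for large $n$.

The bounded matrix $R_n:=\Lambda_n^{-1}\Lambda_{n+1}$ pulls both slow fields at depth $n$ back to those at depth $n+1$. So $\xi_{n+1}^{-1}R_n^{-1}\xi_nR_n$ preserves $F_{\Gamma_{n+1}}$ and tends to $\id$. Lemma~\ref{lem:discrete} gives
\[ \xi_{n+1}(0)=R_n^{-1}\xi_n(0)\qquad\text{for large }n . \]
Thus $\Lambda_n\xi_n(0)$ is eventually constant. It also tends to zero, so $\xi_n(0)=0$ for large $n$. This means that $\eta_n(0)=\hat\eta_n(0)=:s$. The required partners are $f^{-n}\Gamma_n'(s+\cdot)$ and $\hat f^{-k_n}\hat\Gamma_n'(s+\cdot)$.

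Finally, consider all pairs of partners whose first base point lies in $W^s(\omega)$, giving $W^s(\omega)$ its intrinsic topology. For two sufficiently close pairs, with holonomies $\eta,\hat\eta$, Lemma~\ref{lem:discrete} gives $\hat\eta(0)=\eta(0)=0$. So the stable manifold of the second base point is locally constant on a separable space. It takes only countably many values. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{sec:proof3}

\begin{lemma}[Dependence on the model]\label{lem:open}
Assumptions~\ref{A:hyp} and~\ref{A:irr} hold for all $\hat f$ near $f$. If $\hat f_j\to f$ in $C^3$ and charts $\hat\Gamma_j$ of $\hat f_j$ converge to $\Gamma$, then their slow fields converge to $F_\Gamma$ in measure.
\end{lemma}

\begin{proof}
Assumption~\ref{A:hyp} is open. Subbundles invariant under $P^u$ and $P^s$ are equicontinuous, by the local product structure and (F4). Proper invariant subbundles for a sequence $\hat f_j\to f$ would therefore accumulate on one for $f$. So the first part of Assumption~\ref{A:irr} is open.

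Put $\kappa:=(\lambda_1-\lambda_2)/2$. For a block length $n$ and nonzero $v\in\hat E^u_x$, define
\[ \gamma(v):=\frac1n\log\frac{\|\wedge^2(D\hat f^n|\hat E^u_x)\|\,|v|^2}{|D\hat f^nv|^2}. \]
This is bounded independently of $n$. The ratio $\varrho_k(x)$ of the second to the first singular value of $D\hat f^k|\hat E^u_x$ satisfies
\begin{equation}\label{eqn:gap}
\log\varrho_{ln}(x)\leq n\sum_{i<l}\gamma(D\hat f^{in}v).
\end{equation}
For $\hat f=f$, we have $\gamma\to-2\kappa$ in measure as $n\to\infty$, uniformly over unit charts and constant vector fields. This follows from Oseledets' theorem in finitely many charts, (F2), and \eqref{eqn:proper}.

Given $\eps$, we can thus fix $n$ and a neighborhood of $f$ in which $\gamma<-\kappa$ outside a subset of $B_{R'}$ of measure $\eps$, for every unit chart and constant field. Cover $B_1$ by ellipsoids of depth $in$, using Lemma~\ref{lem:zoom}(ii). Each term of the sum in \eqref{eqn:gap} is then below $-\kappa$ outside a subset of $B_1$ of measure $C\eps$. Integrating and letting $l\to\infty$ gives $\hat\lambda_2-\hat\lambda_1\leq-\kappa+C\eps$. This is negative for small $\eps$, so Assumption~\ref{A:irr} is open.

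The line $\hat E_1$ is constant in charts, so $\hat\mu\{\gamma(\hat E_1)\geq-\kappa\}\leq C\eps$. Apply the maximal ergodic inequality for $\hat f^n$ to this set. By \eqref{eqn:gap}, outside a set of $\hat\mu$-measure $C\eps$,
\[ \varrho_{ln}\leq e^{-\kappa ln/2}\qquad\text{for all }l\geq1 . \]
By (F2)--(F4) this bound holds, up to a constant factor, outside a set of measure $C\eps$ in any fixed ball of a chart of bounded size.

Let $F^{(k)}(t)$ be the hyperplane orthogonal to the most expanded direction of $D(\hat f^k\hat\Gamma)(t)$. These hyperplanes converge a.e.\ to the slow field, and $\angle(F^{(ln)},F^{(ln+n)})\leq C^n\varrho_{ln}$. Off the exceptional set, they therefore converge at a rate independent of $\hat f$. For fixed large $l$, $F^{(ln)}$ depends continuously on $(\hat f,\hat\Gamma)$ there. Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

Consequently, for each $\eps$, the estimate \eqref{eqn:proper} holds with a common constant for all $\hat f_j$ with $j$ large. The proof of Lemma~\ref{lem:compact} therefore applies when the $j$-th chart belongs to $\hat f_j$.

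\paragraph{Partners near the diagonal} Let $\hat f_j\to f$ be models for which alternative (i) fails. It suffices to prove (ii) along a subsequence. Fix a chart of $f$. By Theorems~\ref{thm:loss} and~\ref{thm:rigid}, it has a partner $\hat\Gamma_j$ for each $\hat f_j$. By Lemma~\ref{lem:compact} we may assume that $\hat\Gamma_j$ converges to a chart $\Gamma$ of $f$. All the $\hat\Gamma_j$ have the same slow field, and by Lemma~\ref{lem:open} it equals $F_\Gamma$. So $\hat\Gamma_j$ is a partner of $\Gamma$, and $\hat\Gamma_j\to\Gamma$.

\paragraph{They remain close under all zooms} Using the zooms of $\Gamma$, put
\[ D_j:=\sup_{t\in B_1,\ n\geq0}\dist\big(f^n\Gamma A_{n,t},\ \hat f_j^n\hat\Gamma_jA_{n,t}\big). \]
We claim that $D_j\to0$. Otherwise, along a subsequence, the distance exceeds some small $\eps$ at a point $t_j$, for the first time at depth $n_j$. We may take $\eps$ below the constant $\eps_*$ of Lemma~\ref{lem:finite}(i) for $K=2$. Then $n_j\to\infty$, and the distance at depth $n_j$ is at most $C\eps+o(1)$.

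Pass to a limit at all depths $n_j-k$, $k\geq0$. We obtain charts $\Gamma^1\neq\Gamma^2$ of $f$, which have the same slow field by Lemma~\ref{lem:open}. For each $k\geq1$ there is a linear $J_k$ such that $f^{-k}\Gamma^1J_k$ is a unit chart within $\eps$ of $f^{-k}\Gamma^2J_k$. Lemma~\ref{lem:finite}(i) gives $\dist(\Gamma^1,\Gamma^2)\leq\eps_k\to0$. This contradiction proves the claim.

\paragraph{The conjugacy is affine} Fix a large $j$. By (F1), every unit chart $\Gamma'$ of $f$ is a limit of charts $f^n\Gamma A_{n,t}$ with $t\in B_{1/2}$ and $n\to\infty$. Along a subsequence, $\hat f_j^n\hat\Gamma_jA_{n,t}$ converges to a chart $\hat\Gamma'$ of $\hat f_j$.

For each $s\in\real^r$ the point $A_{n,t}s$ eventually lies in $B_1$. Hence the full orbits of $\Gamma'(s)$ and $\hat\Gamma'(s)$ remain within $D_j$ of each other. Uniqueness of shadowing gives $H\Gamma'=\hat\Gamma'$. Every chart is a linear reparametrization of a unit chart, so (ii) holds.

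Finally, if (ii) holds, then $h=H$ satisfies Assumption~\ref{A:init}. The joint law stays on the graph of $H$, so (i) fails. \qed

\end{document}
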